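# Arcsine and Stable Limit Laws for the Cross-Validated Bandwidth of a Distance-Weighted Pair Correlation Function Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guan's boundary-corrected estimator of the pair correlation function is unbiased for a Poisson process at every bandwidth, so cross-validation might be expected to choose the largest bandwidth offered. We show that asymptotically it does not, when bandwidths are restricted to be at most the largest lag. We assume an Epanechnikov-type kernel, a known regular intensity, finite-range dependence, bounded product densities, and a domain whose volume $v$ increases. For a planar Poisson process the selected bandwidth is $(\log v)^{-A_n/2}$, where $A_n$ converges in distribution to the arcsine law. In three dimensions it has order $v^{-1/6}$, with a limit determined by a $3/2$-stable variable. For three-dimensional processes whose pair correlation function is smooth, nonlinear and peaked at zero, its relative fluctuation has order $v^{-1/15}$ and a one-sided, squared stable limit. In each case cross-validation has smaller integrated squared error than any given nonrandom bandwidth sequence in the search range, with probability tending to one.

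KEY WORDS: Arcsine Law, Bandwidth Selection, Least-Squares Cross-Validation, Pair Correlation Function, Stable Law.

# 1. INTRODUCTION

Let $N$ be a point process in $\mathbb R^d$, $d=2$ or $3$, observed in a domain $D$ of volume $v$. Suppose that it has intensity $\lambda(x)$ and second-order product density $\lambda(x)\lambda(y)g(\|x-y\|)$, so that $g$ is its pair correlation function (PCF). Let $k$ be a symmetric density on $[-1,1]$ with distribution function $K$. Let $\sigma$ be the measure of the unit sphere, and put $\gamma(u)=|D\cap(D-u)|$. Guan (2007) proposed the estimator

$$\hat g(t;h)=\sum_{x\ne y}w(x,y)\,p_h(t,\|x-y\|),\tag{1}$$

where the sum is over events in $D$ and

$$w(x,y)=\frac1{\sigma\gamma(x-y)\lambda(x)\lambda(y)\|x-y\|^{d-1}},\qquad p_h(t,s)=\frac{k[(t-s)/h]}{hK(t/h)}.\tag{2}$$

He worked in the plane; the form for general $d$ is given by Jalilian *et al.* (2019). He selected $h\le H$ by least-squares cross-validation (LSCV) over the lags $t\le r$, leaving out two events at a time.

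The factor $K(t/h)$ makes (1) unbiased for a Poisson process. Guan therefore expected the largest bandwidth to be best in that case. In his simulation, which had $H=r$, LSCV usually chose a value at or near $H$. Does this persist as the domain grows?

It does not, because of the divisor $\|x-y\|^{d-1}$. For $h\le r$, the closest pairs add to the integrated squared error a term proportional to $h^{d-2}S(h)^2/v$, where $S(h)$ is a centered weighted count of the pairs closer than $h$. In three dimensions $S(h)$ is essentially a single stable variable, and the factor $h$ pushes the bandwidth down. In the plane the power of $h$ disappears and $S(h)$ behaves like a Brownian motion in $\log h$. LSCV then locates an extremum of that Brownian path.

Guan (2007) proved that the criterion is asymptotically unbiased for a different, anisotropic estimator, and Jalilian and Waagepetersen (2018) gave a faster, asymptotically equivalent criterion. Jalilian *et al.* (2019) noted that the divisor in (2) can cause infinite variances. Baddeley *et al.* (2025) proposed a new estimator to address the unreliability of existing ones at short lags. Gaussian and stable limits for sums of negative powers of Poisson interpoint distances are due to Reitzner *et al.* (2017), and the marginal limits of $S(H)$ below are analogues of their results. We know of no earlier limit law for the selected bandwidth. The natural benchmark is density estimation from $n$ observations. There the LSCV bandwidth has a normal relative error of order $n^{-1/10}$, and its excess integrated squared error has the same order as that of the best nonrandom bandwidth (Hall and Marron 1987).

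Section 2 gives an expansion of the criterion that is uniform in $h$. Sections 3 and 4 derive the limit laws. Section 5 shows that, for a Poisson process, a different normalization of (1) keeps the bandwidth away from zero.

# 2. LEAST-SQUARES CROSS-VALIDATION

### 2.1 The criterion and conditions

Fix $r,H>0$, put $\ell=r+H$, and consider domains $D_n$ with $v=|D_n|$. The criterion and the integrated squared error are

$$M_n(h)=\sigma\int_0^r\hat g(t;h)^2t^{d-1}dt-2\sum_{0<\|x-y\|\le r}\frac{\hat g^{-(x,y)}(\|x-y\|;h)}{\gamma(x-y)\lambda(x)\lambda(y)},\tag{3}$$

$$R_n(h)=\sigma\int_0^r[\hat g(t;h)-g(t)]^2t^{d-1}dt,\tag{4}$$

where $\hat g^{-(x,y)}$ is computed without the events $x$ and $y$. Let $\hat h$ and $\tilde h$ be the largest minimizers of $M_n$ and $R_n$ on $(0,H]$. We say that LSCV *dominates nonrandom bandwidths* if, for every nonrandom sequence $h_n\in(0,H]$,

$$\frac{R_n(\hat h)-R_n(\tilde h)}{R_n(h_n)-R_n(\tilde h)}\to0\quad\text{in probability},\tag{5}$$

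where $0/0$ is read as one. This implies $P[R_n(\hat h)<R_n(h_n)]\to1$.

The following conditions are assumed throughout.

**(C1)** The $D_n$ are bounded Borel sets, $v\to\infty$, and $\partial D_n$ meets $o(v)$ unit lattice cubes.

**(C2)** $N$ is simple, and its product densities up to order eight are bounded. The intensity is Lipschitz and bounded away from zero. For some $\ell_0$, the restrictions of $N$ to any two sets more than $\ell_0$ apart are independent.

**(C3)** $k$ is Lipschitz on $\mathbb R$ and positive on $(-1,1)$, and $k'$ has bounded variation.

The Epanechnikov, triangular and biweight kernels satisfy (C3). Several results concern the case

$$g=1\quad\text{on }[0,\ell],\tag{6}$$

which includes inhomogeneous Poisson processes.

Both $M_n$ and $R_n$ are continuous in $h$. They almost surely diverge as $h\to0$ if some pair is closer than $r$, an event whose probability tends to one in all our theorems. We ignore its complement.

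Below, $c$ and $C$ are positive constants free of $n$ and $h$, $n$ is large, and $\Rightarrow$ denotes convergence in distribution. Define

$$\kappa_n(s)=\frac{2v\,g(s)}{\sigma^2}\int_{\|\omega\|=1}\frac1{\gamma(s\omega)^2}\int_{D_n\cap(D_n-s\omega)}\frac{dx}{\lambda(x)\lambda(x+s\omega)}\,d\omega,$$

$$a=\int_0^1\frac{k(t)^2}{K(t)^2}t^{d-1}dt,\qquad k_2=\int k^2,\qquad b_n=k_2\int_0^r\kappa_n(s)ds.$$

By (C1), $D_n$ meets $O(v)$ lattice cubes and $\gamma(u)/v\to1$ uniformly for $\|u\|\le\ell$. Thus $cg\le\kappa_n\le C$, and $c\le b_n\le C$ in all our theorems.

### 2.2 Moment bounds

On $(0,\ell]$ define the measures

$$\mu=\sum_{x\ne y}w(x,y)\delta_{\|x-y\|},\qquad\bar\mu(ds)=E\mu(ds)=g(s)ds,\qquad\xi=\sqrt v(\mu-\bar\mu).$$

Write $\xi(f)=\int f\,d\xi$. For a function $q$ of two lags, put

$$J_2(q)=2v\sum_{x\ne y}w(x,y)^2q(\|x-y\|,\|x-y\|),$$

$$J_3(q)=4v\sum_{x,y,z\text{ distinct}}w(x,y)w(x,z)q(\|x-y\|,\|x-z\|).$$

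Let $\mu^{(2)}$ be the part of $\mu\otimes\mu$ that comes from two pairs with no common event, and define

$$U(q)=(\xi\otimes\xi)(q)-J_2(q)-J_3(q)=v\,[\mu^{(2)}-\mu\otimes\bar\mu-\bar\mu\otimes\mu+\bar\mu\otimes\bar\mu](q).\tag{7}$$

For $q\ge0$, Campbell's formula gives

$$EJ_2(q)=\int q(s,s)\kappa_n(s)s^{1-d}ds,\qquad EJ_3(q)\le C\iint q.\tag{8}$$

In particular, if $g$ is bounded away from zero near the origin, then $\hat g(t;h)$ has infinite variance for $t<h$. Hence $ER_n(h)=\infty$ for every $h$, and we must work with $R_n$ itself.

Let $\|\cdot\|_\nu$ be the $L^2$ norm, in one or two variables, for the measure $\nu(ds)=s^{1-d}ds$ on $(0,\ell]$.

*Lemma 1.* Let $f$, $f_n$ and $q$ be bounded functions with finite $\nu$-norms.

(a) $E\xi(f)^2=\int f^2\kappa_nd\nu+O[(\int|f|)^2]\le C\|f\|_\nu^2$. The upper bound remains valid if the weights $w(x,y)$ are multiplied, before centering, by uniformly bounded nonrandom factors.

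(b) $EU(q)^2\le C\|q\|_\nu^2$.

(c) Let $d=2$. Then $E\xi(f)^4\le C\|f\|_\nu^4+Cv^{-1}\int f^4s^{-3}ds$. If $E\xi(f_n)^2\to\varsigma^2$ and $v^{-1/2}\int|f_n|^3s^{-2}ds\to0$, then $\xi(f_n)$ is asymptotically normal with mean zero and variance $\varsigma^2$.

*Proof.* Let $\mu_i$ and $\xi_i$ be the parts of $\mu$ and $\xi$ from pairs whose first event lies in lattice cube $i$. Let $B_i$ be that cube enlarged by $\ell$. Call $i$ and $i'$ neighbors if $B_i$ and $B_{i'}$ are within distance $\ell_0$. Each index has boundedly many neighbors.

If $B$ has bounded volume, $F\ge0$ and $l+m\le8$, then (C2) gives

$$E\Big[N(B)^m\sum_{x_1,\dots,x_l\text{ distinct}}F(x_1,\dots,x_l)\Big]\le C\int F.\tag{9}$$

The sum $\mu_i(f)$ has at most $N(B_i)^2$ terms. Hölder's inequality and (9) therefore yield

$$E|\mu_i(f)|^p\le Cv^{-p}\int|f|^ps^{(1-d)(p-1)}ds,\qquad p=2,3,4.\tag{10}$$

Since $\xi_i$ is independent of the collection of its non-neighbors, the case $p=2$ proves the upper bound in (a), with or without extra factors.

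For the equality in (a), take $q=f\otimes f$ in (7) and use (8). The fourth-order product density is bounded, and it factorizes when the two pairs are more than $\ell_0$ apart. Hence $|EU(f\otimes f)|\le C(\int|f|)^2$.

For (b), write $U(q)=\sum U_{ii'}$ according to the cubes of the two pairs. By Cauchy–Schwarz and (9) with $l=m=4$, the $(i,i')$ part of $\mu^{(2)}(q)$ has second moment at most $Cv^{-4}\|q\|_\nu^2$. The other three terms in the bracket in (7) satisfy the same bound, by (10) and $E\mu_i(ds)\le Cv^{-1}ds$. Thus $EU_{ii'}^2\le Cv^{-2}\|q\|_\nu^2$.

If $i$ and $i'$ are not neighbors, then $U_{ii'}=(\xi_i\otimes\xi_{i'})(q)$. Consequently $EU_{ii'}U_{jj'}=0$ whenever one of the four indices is a neighbor of none of the other three. Only $O(v^2)$ quadruples remain, which proves (b).

For (c), local dependence bounds the fourth cumulant of $\xi(f)$ by $C\sum_iE\xi_i(f)^4$, and (10) applies. Finally, a sum of a centered $m$-dependent field with total variance one is within a constant times the sum of the third absolute moments of the normal law, in Kolmogorov distance (Chen and Shao 2004, Theorem 2.6). Apply this with (10) for $p=3$. The case $\varsigma=0$ is trivial. □

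### 2.3 A uniform expansion

Whenever two bandwidths are compared, we take $h\le h'\le eh$ and write $\Delta=\log(h'/h)$, unless stated otherwise. Put $H_j=He^{-j}$ and $I_j=[H_{j+1},H_j]$. Say that a continuous process $V$ has *size* $h^\alpha$ if

$$EV(h)^2\le Ch^{2\alpha},\qquad E[V(h)-V(h')]^2\le Ch^{2\alpha}\Delta^{4/3}.$$

Kolmogorov's chaining inequality in the variable $\log h$ then gives, for nonrandom $h_0$ and $\delta\le1$,

$$E\sup_{I_j}V^2\le CH_j^{2\alpha},\qquad E\sup_{|\log(h/h_0)|\le\delta}[V(h)-V(h_0)]^2\le Ch_0^{2\alpha}\delta^{4/3}.\tag{11}$$

We separate the value of $p_h$ at $s=0$ by writing

$$p_h(t,s)=\phi_h(t)\chi_h(s)+\rho_h(t,s),\qquad\phi_h(t)=p_h(t,0),\qquad\chi_h(s)=(1-s/h)_+.$$

Put $S(h)=\xi(\chi_h)$, and let $\beta_h(t)=E\hat g(t;h)-g(t)$ be the bias. Let $\langle\varphi,\psi\rangle=\int_0^r\varphi\psi\,t^{d-1}dt$, with norm $\|\cdot\|_r$. For $\iota\in\{0,1\}$ define

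$$(\mathcal T_h\varphi)(s)=\int_0^r\varphi(t)\rho_h(t,s)t^{d-1}dt-\iota\,\varphi(s)s^{d-1}1(s\le r),$$

$$Z(h)=\xi(\mathcal T_h\phi_h),\qquad\Lambda(h)=2\sqrt v\,[S(h)\langle\beta_h,\phi_h\rangle+\xi(\mathcal T_h\beta_h)].$$

*Lemma 2.* Let $X_0=vR_n/\sigma$. There is a process $X_1$, differing from $vM_n/\sigma$ by a random variable free of $h$, such that for $\iota=0,1$,

$$X_\iota(h)=v\|\beta_h\|_r^2+\Lambda(h)+\|\phi_h\|_r^2S(h)^2+2S(h)Z(h)+\frac{b_n+\varepsilon(h)}h.\tag{12}$$

Here $Z$ has size $h^{(d-2)/2}$. Also $\varepsilon(h)=e_n+hV(h)+hF(h)$, where $E|e_n|\le Cv^{-1/3}$, $V$ has size $h^{-1/2}$, and $E\sup_{I_j}|F|\le C(1+j)$. In particular,

$$E\sup_{h\le x}|\varepsilon(h)|\le C(x^{1/2}+v^{-1/3}),\qquad0<x\le H.\tag{13}$$

*Proof. Step 1: the identity.* Put $q_h(t,s)=t^{d-1}1(t\le r)p_h(t,s)$. Up to a term free of $h$, $v(M_n-R_n)/\sigma$ equals

$$-2v[\mu^{(2)}-\bar\mu\otimes\mu](q_h)=-2U(q_h)-2\sqrt v\int_0^r(g+\beta_h)t^{d-1}\xi(dt).$$

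We may therefore take

$$X_1(h)=X_0(h)-2U(q_h)-2\sqrt v\int_0^r\beta_ht^{d-1}\xi(dt).$$

Write $q_h=\eta_h\otimes\chi_h+\tilde q_h$, where $\eta_h(t)=t^{d-1}1(t\le r)\phi_h(t)$. Put $Q_h(s,s')=\langle\rho_h(\cdot,s),\rho_h(\cdot,s')\rangle$. Expand the square of

$$\sqrt v\,[\hat g(t;h)-g(t)]=\sqrt v\beta_h(t)+\phi_h(t)S(h)+\xi[\rho_h(t,\cdot)],$$

and apply (7) to $Q_h$ and to $\eta_h\otimes\chi_h$. This gives (12) with

$$V=U(Q_h)-2\iota U(\tilde q_h),\qquad e_n=J^*-b_n,$$

$$F=J_2(Q_h)-J^*/h+J_3(Q_h)+2\iota(J_2+J_3)(\eta_h\otimes\chi_h),$$

where $J^*=2vk_2\sum w(x,y)^2\|x-y\|^{d-1}1(\|x-y\|\le r)$.

*Step 2: kernel bounds.* By (C3) and $K(t)\ge1/2$ for $t\ge0$,

$$|\rho_h|\le Ch^{-1}\min(1,s/h)1(|t-s|\le h),\qquad|\rho_h-\rho_{h'}|\le C\Delta h^{-1}1(|t-s|\le h').$$

Let $A_h$ be the operator on $L^2(ds)$ with kernel $(t/s)^{(d-1)/2}\rho_h(t,s)1(t\le r)$. We claim that its operator and Hilbert–Schmidt norms satisfy

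$$\|A_h\|_{op}+h^{1/2}\|A_h\|_{HS}\le C,\qquad\|A_h-A_{h'}\|_{op}+h^{1/2}\|A_h-A_{h'}\|_{HS}\le C\Delta^{2/3}.\tag{14}$$

On the support of $\rho_h$ we have $t/s\le1+h/s$. Since $d\le3$, it follows that $|A_h|\le Ch^{-1}1(|t-s|\le h)$. This gives the first bound, using Schur's test for the operator norm. The part of $A_h-A_{h'}$ with $s\ge h$ is handled in the same way, with an extra factor $\Delta$.

For the part with $s<h$, only $t\le4h$ contributes. After dropping $1(t\le r)$, its Hilbert–Schmidt norm is invariant under rescaling, so take $h=1$ and $h'=1/z$. Then

$$\rho_{1/z}(t,s)=\frac{z^2}{K(zt)}\int_0^s\{k(zt)-k'[z(t-u)]\}du.$$

Bounded variation and compact support give $\int[k'(zx)-k'(x)]^2dx\le C\Delta$. Minkowski's inequality and the pointwise bound above now yield

$$\int_0^4(\rho_1-\rho_{1/z})^2dt\le C\min(s^2\Delta,\Delta^2)\le Cs^{4/3}\Delta^{4/3}.$$

Since $\int_0^1s^{4/3}s^{1-d}ds<\infty$, (14) follows.

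*Step 3: the sizes of $V$ and $Z$.* We have $\|\tilde q_h\|_\nu=\|A_h\|_{HS}$ and $\|Q_h\|_\nu=\|A_h^*A_h\|_{HS}$, and likewise for increments. Lemma 1(b) and (14) give the size of $V$. Further, (14) implies

$$\|\mathcal T_h\varphi\|_\nu\le C\|\varphi\|_r,\qquad\|(\mathcal T_h-\mathcal T_{h'})\varphi\|_\nu\le C\Delta^{2/3}\|\varphi\|_r.\tag{15}$$

Since $\|\phi_h\|_r\le Ch^{(d-2)/2}$ and $\|\phi_h-\phi_{h'}\|_r\le C\Delta h^{(d-2)/2}$, Lemma 1(a) gives the size of $Z$.

*Step 4: the remaining terms.* The quantity $hs^{1-d}Q_h(s,s)=h\int A_h(t,s)^2dt$ is bounded, and it vanishes for $s>r+h$. For $2h\le s\le r-h$ it equals $\int k(x)^2(1+hx/s)^{d-1}dx$. Therefore

$$|hs^{1-d}Q_h(s,s)-k_21(s\le r)|\le C\min(1,h/s)+C1(|s-r|\le h).\tag{16}$$

For $h\in I_j$ we may replace $h$ by $H_j$ on the right. Then (8) gives $E\sup_{I_j}|J_2(Q_h)-J^*/h|\le C(1+j)$. On $I_j$ we also have

$$|Q_h(s,s')|\le CH_j^{-1}1(|s-s'|\le2H_j),\qquad\eta_h(t)\chi_h(s)\le CH_j^{-1}t^{d-1}1(t,s\le H_j).$$

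By (8), the suprema of the other terms of $F$ have bounded expectations.

Finally, $EJ^*=b_n$, and $J^*$ is a sum of the weights $w(x,y)$ times bounded factors. Pairs closer than $v^{-1/3}$ contribute $O(v^{-1/3})$ in mean. By Lemma 1(a) the other pairs contribute variance $O(v^{-2/3})$. This bounds $e_n$, and summation over $j$ gives (13). □

Two elementary facts will be used with (12). First,

$$\|\phi_h\|_r^2=h^{d-2}\int_0^{r/h}(k/K)^2t^{d-1}dt,\quad\text{which equals }ah^{d-2}\text{ for }h\le r.\tag{17}$$

Second, for all $h\le h'$, with no restriction on $\Delta$,

$$0\le\chi_{h'}(s)-\chi_h(s)\le\min(1,\Delta)\min(1,s/h)1(s\le h').\tag{18}$$

From now on $X$ denotes either $X_0$ or $X_1$.

# 3. THE PLANAR CASE

Let $m_n=v^{-1}\int_{D_n}\lambda^{-2}$, and let $G$ and $G'$ be independent standard normal variables.

*Theorem 1.* Assume that $d=2$ and that (C1)–(C3) and (6) hold.

(a) If $H\le r$, then

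$$P\big[\hat h\ge H(\log v)^{-x/2}\big]\to\frac2\pi\arcsin\sqrt x,\qquad0\le x\le1.$$

The same limit holds for $\tilde h$, and LSCV dominates nonrandom bandwidths. Moreover,

$$\frac{vR_n(\hat h)}{am_n\log v}\Rightarrow G^2,\qquad\frac{v[R_n(H)-R_n(\hat h)]}{2am_n\sqrt{\log v\,\log\log v}}\Rightarrow|GG'|.$$

(b) If $H>r$, then $\hat h\to H$ in probability.

*Proof.* Under (6), $\beta_h=0$ and $\Lambda=0$. Write $\kappa=\kappa_n(0)=m_n/\pi$. By (C1) and (C2), $|\kappa_n(s)-\kappa|\le Cs+o(1)$ uniformly in $s$. Assume first that $H\le r$, and set

$$L=\log v,\qquad T=\tfrac12\log L,\qquad h(u)=He^{-Tu}=HL^{-u/2},$$

$$G_n=\frac{S(H)}{\sqrt{\kappa L/2}},\qquad W_n(u)=\frac{S[h(u)]-S(H)}{\sqrt{\kappa T}}.$$

*Step 1: a Brownian limit.* We show that $(G_n,W_n)\Rightarrow(G,W)$ in $\mathbb R\times C[0,3]$, where $W$ is a standard Brownian motion independent of $G$.

Let $f_*=\chi_H1_{(v^{-1/2},H]}$. Then $E|S(H)-\xi(f_*)|\le2$, so $S(H)$ may be replaced by $\xi(f_*)$ in $G_n$. The functions $f_*$ and $f_u=\chi_{h(u)}-\chi_H$ are within $\nu$-distance one of $1_{(v^{-1/2},H]}$ and $-1_{(h(u),H]}$, respectively. Consider a fixed linear combination

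$$f=\frac{z_0f_*}{\sqrt{\kappa L/2}}+\sum_{i\ge1}\frac{z_if_{u_i}}{\sqrt{\kappa T}}.$$

We have $\sup|f|\to0$ and $T/L\to0$, so Lemma 1(a) gives

$$E\xi(f)^2=\kappa\|f\|_\nu^2+o(1)\to z_0^2+\sum_{i,j\ge1}z_iz_j\min(u_i,u_j).$$

By (18), $v^{-1/2}\int|f|^3s^{-2}ds\le C[L^{-3/2}+v^{-1/2}/h(3)]\to0$. Lemma 1(c) thus gives convergence of the finite-dimensional distributions.

For any $h(3)\le h\le h'\le H$, Lemma 1(c) and (18) give

$$E[S(h)-S(h')]^4\le C\Delta^2+C\min(1,\Delta)^4/(vh^2)\le C\Delta^2.$$

Hence $E[W_n(u)-W_n(u')]^4\le C(u-u')^2$, which proves tightness.

*Step 2: the cross term.* For $h\le r$ we have $\mathcal T_h\phi_h(s)=\zeta(s/h)$. Here $\zeta$ is a fixed Lipschitz function that vanishes at zero and beyond two. Thus

$$|\zeta(s/h)-\zeta(s/h')|\le C\Delta(s/h)1(s\le2h').$$

For $h\ge h(3)$, Lemma 1(c) gives $EZ(h)^4\le C$ and $E[Z(h)-Z(h')]^4\le C\Delta^4$. Chaining with fourth moments, and summing over the $O(T)$ intervals $I_j$ involved, we obtain

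$$\sup_{u\le3}|Z[h(u)]|=O_p(T^{1/4}).$$

*Step 3: the rescaled criterion.* Put $c_n=a\kappa\sqrt{2LT}$ and

$$\Xi_n(u)=\{X[h(u)]-aS(H)^2\}/c_n.$$

Uniformly for $h\ge h(3)$, we have $[S(h)-S(H)]^2=O_p(T)$ and $S(h)Z(h)=O_p(L^{1/2}T^{1/4})$. Both are $o_p(c_n)$. By (12) and (17), uniformly on $[0,3]$,

$$\Xi_n(u)=G_nW_n(u)+\frac{\{b_n+\varepsilon[h(u)]\}L^{u/2}}{Hc_n}+o_p(1).$$

By (13), $\sup|\varepsilon|=O_p(1)$, and $b_n+\varepsilon(h)\ge b_n/2$ for all $h\le h(1)$ with probability tending to one.

For $h\le h(3)$ we use $aS^2+2SZ\ge-Z^2/a$. By (11), $\sup_{h\le h(3)}hZ(h)^2=o_p(1)$. With probability tending to one, therefore, $X(h)\ge b_n/(4h)\ge cL^{3/2}$ throughout this range, whereas $S(H)^2=O_p(L)$.

Since $L^{1/2}/c_n\to0$ and $L^{(1+\delta)/2}/c_n\to\infty$ for $\delta>0$, we have shown:

(i) $\Xi_n=G_nW_n+o_p(1)$ uniformly on $[0,1]$;

(ii) $\Xi_n\ge G_nW_n-o_p(1)$ uniformly on $[0,3]$;

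(iii) $\inf_{u\ge1+\delta}\Xi_n(u)\to\infty$ in probability for each $\delta>0$.

*Step 4: the minimizers.* Write $\hat h=h(\hat u)$ and $\tilde h=h(\tilde u)$, and let $u^*$ be either $\hat u$ or $\tilde u$. By (i)–(iii),

$$u^*\le1+o_p(1),\qquad G_nW_n(u^*)\le\min_{[0,1]}G_nW_n+o_p(1).$$

The process $\operatorname{sign}(G)W$ is a Brownian motion. Its minimizer $A$ on $[0,1]$ is almost surely unique, and Lévy's arcsine law gives $P(A\le x)=(2/\pi)\arcsin\sqrt x$. Every subsequential limit of $(\hat u,\tilde u,G_n,W_n)$ is therefore $(A,A,G,W)$. This proves the limit laws for the two bandwidths.

Now take $X=X_0$. Since $A<1$ almost surely, (i) shows that $\Xi_n(\hat u)$ and $\Xi_n(\tilde u)$ both equal $\min_{[0,1]}G_nW_n+o_p(1)$. The two limits for $R_n$ follow, because $c_n=o(L)$ and $-\min_{[0,1]}GW$ is distributed as $|GG'|$.

For nonrandom $h_n=h(u_n)$, pass to a subsequence along which $u_n\to u\in[0,\infty]$. If $u>1$, then (5) follows from (iii). If $u\le1$, it follows from (ii), since $GW(u)>\min_{[0,1]}GW$ almost surely. This proves (a).

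*Step 5: the case $H>r$.* The argument above, with upper limit $r$, shows that $S(r)^2\to\infty$ and $\inf_{h\le r}X(h)/S(r)^2\to a$ in probability. On $[r,H]$ the processes $S(h)-S(r)$, $Z$ and $\varepsilon$ are uniformly $O_p(1)$, by (11), (13) and (18). Hence $X(h)/S(r)^2\to\|\phi_h\|_r^2$ uniformly there. By (17), this limit decreases strictly from $a$ as $h$ increases from $r$, which proves (b). □

The choice $H=r$ in Guan's simulation is thus the largest upper limit for which the bandwidth tends to zero. The convergence is very slow: $T$ is about $.76$ when $v=100$ and $1.31$ when $v=10^6$. Theorem 1 therefore does not conflict with his finite-sample findings.

# 4. THE THREE-DIMENSIONAL CASE

Throughout this section $d=3$ and $H\le r$. We assume either (6) or the following condition:

$$g\in C^3[0,\ell],\qquad g''\not\equiv0\text{ on }[0,r],\qquad g(0)>g(s)\text{ for }0<s\le H.\tag{19}$$

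For example, a Matérn cluster process whose cluster diameter is at least $\ell$ satisfies (C2) and (19).

### 4.1 A stable term in the criterion

Let $Y$ be the mean-zero $3/2$-stable variable with

$$\log Ee^{itY}=\int_0^\infty(e^{itz}-1-itz)\tfrac32z^{-5/2}dz.$$

Put $S_0=S(H)$, $S_1(h)=S(h)-S_0$ and $Y_n=S_0/\theta_n$, where

$$\theta_n=(18\pi)^{-1/3}\Big[\frac{g(0)}v\int_{D_n}\frac{dx}{\lambda(x)}\Big]^{2/3}v^{1/6}.$$

*Lemma 3.* Under (6) or (19), $Y_n\Rightarrow Y$.

*Proof.* The variable $Y_n$ is the centered sum, over unordered pairs, of

$$z(x,y)=2\sqrt v\,w(x,y)\chi_H(\|x-y\|)/\theta_n.$$

The inequality $z>u$ forces $\|x-y\|\le Cu^{-1/2}v^{-1/3}$. The expected number of such pairs is thus at most $Cu^{-3/2}$. For fixed $u$ it is asymptotic to

$$\frac{g(0)}2\int_{D_n}\lambda(x)^2\,\frac{4\pi}3\,[2\pi\sqrt v\,\lambda(x)^2\theta_nu]^{-3/2}dx=u^{-3/2}.$$

Fix $\delta>0$, and assign each pair to the cube of its lexicographically first event. By (C2), each cube carries a pair with $z>\delta$ with probability $O(v^{-1})$. The expected number of couples of distinct such pairs in equal or neighboring cubes is also $O(v^{-1})$.

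We apply Theorem 1 of Arratia *et al.* (1989). For locally dependent indicators $\mathbb I_i$, it bounds the total variation distance of their sum from the Poisson law with the same mean by a constant times

$$\sum_{i,i'\text{ neighbors}}[E\mathbb I_i\,E\mathbb I_{i'}+1(i\ne i')E\mathbb I_i\mathbb I_{i'}].$$

Let $\mathbb I_i$ indicate that cube $i$ carries a pair with $z$ in a given finite union of intervals in $(\delta,\infty)$. The bound is then $O(v^{-1})$. So the means and void probabilities of the point process of $z$-values converge to those of a Poisson process with intensity $\frac32z^{-5/2}dz$. This implies convergence of the point process (Resnick 1987, Proposition 3.22).

By the tail bound $Cu^{-3/2}$, the centered sum over $z>\delta$ converges to the corresponding compensated Poisson sum. That sum tends to $Y$ as $\delta\to0$. For large $n$, pairs with $z\le\delta$ are at least $c\delta^{-1/2}v^{-1/3}$ apart. By Lemma 1(a) their contribution has variance at most $C\theta_n^{-2}\delta^{1/2}v^{1/3}\le C\delta^{1/2}$. Let $\delta\to0$. □

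We also need bounds on the bias under (19). The kernel $p_h(t,\cdot)$ reproduces constants, and it reproduces linear functions when $t\ge h$. Taylor's theorem and $|p_h-p_{h'}|\le C\Delta/h$ give

$$|\beta_h(t)|\le C[h^2+h1(t\le h)],\qquad|\beta_h(t)-\beta_{h'}(t)|\le C\Delta[h^2+h1(t\le h')],$$

$$\|\beta_h\|_r^2=c_gh^4+O(h^5),\qquad c_g=\frac14\Big(\int x^2k\Big)^2\int_0^rg''(t)^2t^2dt>0.\tag{20}$$

Since $\beta_h(0)<0$ for each $h$, continuity and (20) give $\|\beta_h\|_r^2\ge ch^4$ on $(0,H]$. The inner product $\langle\beta_h,\phi_h\rangle$ is $O(h^3)$, with increments $O(\Delta h^3)$. By (15), $\xi(\mathcal T_h\beta_h)$ has size $h^2$. By (18), $S_1$ has size $h^{-1/2}$ under either (6) or (19).

*Lemma 4.* Let $\Psi(h)=v\|\beta_h\|_r^2+ahS_0^2+b_n/h$. Under (6) or (19),

$$\sup_{0<h\le H}|X(h)/\Psi(h)-1|\to0\quad\text{in probability}.$$

*Proof.* Put $\Omega(h)=hS_1(h)^2+Z(h)^2/h+\xi(\mathcal T_h\beta_h)^2/h^4$. By (11), $E\sup_{I_j}\Omega\le C$. From (12),

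$$|X-\Psi|\le C(\sqrt{\Psi\Omega}+\Omega)+|\varepsilon|/h+C\sqrt v\,h^3|S_0|,$$

where the last term is absent under (6). Also

$$\Psi(h)\ge c\min(1,Y_n^2)(hv^{1/3}+1/h),$$

and $1/Y_n=O_p(1)$ because $Y$ has a density.

Since $\sum_j(H_jv^{1/3}+1/H_j)^{-1}=O(v^{-1/6})$, we obtain $\sup\Omega/\Psi=o_p(1)$. Splitting the range at $h=v^{-1/12}$ and using (13) gives $\sup|\varepsilon|/(h\Psi)=o_p(1)$.

Finally, under (19) we have $\Psi\ge c(vh^4+1/h)\ge cv^{4/5}h^3$. The last term divided by $\Psi$ is therefore uniformly $O_p(v^{1/6-3/10})=o_p(1)$. □

### 4.2 Results

*Theorem 2.* Assume that $d=3$, $H\le r$, and that (C1)–(C3) and (6) hold. Then

$$\theta_n\sqrt{a/b_n}\;\hat h\Rightarrow\frac1{|Y|},\qquad\frac{vR_n(\hat h)}{8\pi\theta_n\sqrt{ab_n}}\Rightarrow|Y|.$$

Thus $\hat h$ has order $v^{-1/6}$ and $R_n(\hat h)$ has order $v^{-5/6}$. Moreover, $\hat h/\tilde h\to1$ in probability, and LSCV dominates nonrandom bandwidths.

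*Proof.* Let $h_*=\sqrt{b_n/a}/|S_0|$, which lies in $(0,H)$ with probability tending to one. Then

$$\Psi(h)=2\sqrt{ab_n}\,|S_0|\cosh\log(h/h_*).$$

By Lemma 4, $\hat h/h_*$, $\tilde h/h_*$ and $R_n(\hat h)/R_n(\tilde h)$ all tend to one in probability. Lemma 3 gives the two limit laws.

For nonrandom $h_n$,

$$R_n(h_n)/R_n(\tilde h)=[1+o_p(1)]\cosh\log(h_n/h_*).$$

Since $\log|Y|$ has a continuous distribution, $\limsup_nP[|\log(h_n/h_*)|\le\delta]\to0$ as $\delta\to0$. This proves (5). □

Under (19) the bias restores the usual order $v^{-1/5}$ of the bandwidth, but the closest pairs still determine its fluctuation. Define

$$h_0=\Big(\frac{b_n}{4c_gv}\Big)^{1/5},\qquad\alpha_n=\frac{ah_0^2\theta_n^2}{5b_n},$$

so that $\alpha_n$ has exact order $v^{-1/15}$.

*Theorem 3.* Assume that $d=3$, $H\le r$, and that (C1)–(C3) and (19) hold. Then

$$\alpha_n^{-1}\Big(\frac{\hat h}{h_0}-1,\ \frac{\tilde h}{h_0}-1\Big)\Rightarrow(-Y^2,-Y^2),$$

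and LSCV dominates nonrandom bandwidths.

*Proof.* We have $vh^4+1/h\ge v^{2/5}h$ and $S_0^2=O_p(v^{1/3})$. Lemma 4 therefore gives, uniformly in $h$,

$$X(h)=[1+o_p(1)](v\|\beta_h\|_r^2+b_n/h).\tag{21}$$

Write the minimizer of $X$ as $h_0e^{\tau^*}$. By (20), (21) and $\|\beta_h\|_r^2\ge ch^4$, we have $\tau^*=o_p(1)$.

For $|\tau|\le1$ define $\mathcal E(\tau)$ by

$$X(h_0e^\tau)-X(h_0)=\frac{b_n}{h_0}\Big(\frac{e^{4\tau}}4+e^{-\tau}-\frac54\Big)+ah_0S_0^2(e^\tau-1)+\mathcal E(\tau).\tag{22}$$

The expression in large parentheses equals $\frac52\tau^2+O(|\tau|^3)$ and is at least $c\tau^2$. We claim that for every nonrandom $\delta=\delta_n\le1$,

$$\sup_{|\tau|\le\delta}|\mathcal E(\tau)|=O_p(v^{1/10}\delta^{2/3}+\log v).\tag{23}$$

Here $h$ has order $v^{-1/5}$, and by (12) $\mathcal E$ consists of the increments of three groups of terms.

1. The terms $v\|\beta_h\|_r^2-c_gvh^4$, $e_n/h$, $F$, $hS_1^2$, $S_1Z$ and $\sqrt vS_1\langle\beta_h,\phi_h\rangle$ are uniformly $O_p(\log v)$.
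2. The terms $V$ and $\sqrt v\,\xi(\mathcal T_h\beta_h)$ have increments $O_p(v^{1/10}\delta^{2/3})$, by (11).
3. The term $2S_0[ahS_1+Z+\sqrt v\langle\beta_h,\phi_h\rangle]$ has increments $O_p(v^{1/6}v^{-1/10}\delta^{2/3})$, by (11) and the bias bounds.

This proves (23).

The left side of (22) is nonpositive at $\tau^*$. Hence, whenever $\tau^*=O_p(\delta)$,

$$(\tau^*)^2=O_p(v^{-1/15}|\tau^*|+v^{-1/10}\delta^{2/3}+v^{-1/5}\log v).$$

Taking $\delta=1$ gives $\tau^*=O_p(v^{-1/20})$. Taking $\delta=v^{-1/20}$ then gives $\tau^*=O_p(v^{-1/15})$.

Now put $\tau=\alpha_nx$. For bounded $x$, (23) is $O_p(v^{1/18})$, while $b_n\alpha_n^2/h_0$ has order $v^{1/15}$. Thus, uniformly on compact sets,

$$X(h_0e^{\alpha_nx})-X(h_0)=\frac{5b_n\alpha_n^2}{2h_0}\,[(x+Y_n^2)^2-Y_n^4+o_p(1)].\tag{24}$$

It follows that $\tau^*/\alpha_n=-Y_n^2+o_p(1)$ for both choices of $X$. This proves the joint limit, and also that $X_0(\hat h)-X_0(\tilde h)=o_p(v^{1/15})$.

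For (5), write $h_n=h_0e^{\tau_n}$ and pass to subsequences. If $\tau_n/\alpha_n$ has a finite limit, use (24) and the continuity of the law of $Y^2$. If $|\tau_n|/\alpha_n\to\infty$ and $|\tau_n|\le1$, then by (23) the first term in (22) dominates the other two and has larger order than $v^{1/15}$. If $|\tau_n|>1$, then (21) gives $X_0(h_n)-X_0(h_0)\ge cv^{1/5}$ with probability tending to one. In each case (5) follows. □

If $\lambda$ is constant and one estimate of it is used throughout (1)–(3), then $M_n$ is multiplied by a factor free of $h$. The limit laws for $\hat h$ in Theorems 1–3 therefore hold unchanged.

# 5. A MODIFIED ESTIMATOR FOR THE PCF

Unbiasedness under (6) does not require the singular divisor. One may instead use the familiar device of dividing a smoothed pair count by its Poisson expectation. This amounts to replacing $p_h$ in (1) by

$$p_h^\dagger(t,s)=\frac{k[(t-s)/h]\,s^{d-1}}{h\,\omega_h(t)},\qquad\omega_h(t)=\int k(x)(t+hx)_+^{d-1}dx.$$

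*Theorem 4.* Assume (C1)–(C3) and (6), with $d=2$ or $3$ and any $H$. If $p_h^\dagger$ replaces $p_h$, then $1/\hat h=O_p(1)$ and $R_n(\hat h)=O_p(v^{-1})$.

*Proof.* The kernel $p_h^\dagger(t,\cdot)$ integrates to one. The function $\omega_h(t)$ lies between constant multiples of $(t+h)^{d-1}$, and $|h\,\partial_h\omega_h|\le C\omega_h$. Hence

$$|p_h^\dagger|\le Ch^{-1}\min(1,s/h)1(|t-s|\le h),$$

$$|p_h^\dagger-p_{h'}^\dagger|\le C\Delta h^{-1}\min(1,s/h)1(|t-s|\le h').$$

With $\rho_h=p_h^\dagger$, these bounds give (14) directly. For $s\ge4h$ and $|t-s|\le h$ we have $s^{d-1}/\omega_h(t)=1+O(h/s)$, which gives (16). The proof of Lemma 2 therefore applies with $\phi_h=0$ and $\beta_h=0$, and yields

$$X(h)=[b_n+\varepsilon(h)]/h.$$

By (13), $X(H)=O_p(1)$, while $\inf_{h\le x}X(h)\ge b_n/(2x)$ with probability at least $1-C(x^{1/2}+v^{-1/3})$. Thus $1/\hat h=O_p(1)$. Another application of (13) gives $X_0(\hat h)=O_p(1)$. □
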